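# Efficient Sequential Learning of Constrained Classifiers Needs Nearly Linearly Many Labels per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A pipeline predicts $T$ interdependent labels one after another, and its stages are often trained on different corpora. We ask how many labels must be annotated *on the same example* for a pipeline of constrained linear classifiers to be learnable. Statistically, one is enough. Computationally, the answer is $T^{1-o(1)}$. Sequential learning succeeds in polynomial time from any constant fraction of the labels, even if they are revealed at random and the order of the classifiers is unknown. Under the learning with errors assumption, no polynomial-time method, sequential or joint, beats random guessing in the worst case from $T^{1-\delta}$ labels per example, even if it selects them adaptively and the data are noise-free. Under the subexponential form of the assumption, the optimal running time with $k$ labels per example is $\exp((T/k)^{\Theta(1)})$ once $T/k$ exceeds a power of $\log T$.

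## 1 INTRODUCTION

Structured predictors are commonly assembled from classifiers for smaller tasks. An information extraction system, for instance, may tag words, then recognize entities, and then identify relations, with constraints ruling out incoherent combinations. The training data are often assembled in the same way, with one corpus carrying the tags, another the entities and a third the relations.

The classifiers can be trained independently or jointly (Punyakanok et al., 2005). Roth et al. (2009) introduced a third protocol, sequential learning (SL), in which each new classifier is trained against the constraints imposed by its frozen predecessors. They hypothesized that some order makes every step separable, and they questioned the view that joint modeling is better than a pipeline. Their evidence was a comparison of upper bounds together with experiments. Each step of their algorithm reads only the label of its own sub-problem, so SL needs no jointly annotated data. The price is that the mistakes of frozen classifiers corrupt the training of later ones. Cascading errors are a standard objection to pipelines (Finkel et al., 2006), and one would like to know whether a better training method could avoid them.

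In this paper we show that, under a standard cryptographic assumption, no efficient method can, unless nearly linearly many labels are annotated together. Suppose there are $T$ outputs, each with $d$ features, and the learner sees $k$ labels per example. Without a limit on computation, $k=1$ and $\tilde O(Td/\epsilon)$ examples suffice. With $k=\Omega(T)$, sequential methods run in polynomial time. Our main result, Theorem 4, is that with $k=T^{1-\delta}$ no polynomial number of examples suffices for an efficient learner. For each polynomial sample budget, the hard problems have polynomially many legal outputs, so exact inference and marginalization are tractable on them.

The closest positive result is due to Rivest and Sloan (1988), who learn any circuit from one lesson per gate. They rely on keeping track of all of the polynomially many candidates for each gate. Theorem 4 shows that their conclusion fails for constrained linear classifiers, even when one lesson covers $T^{1-\delta}$ gates. The closest negative results concern chain-of-thought learning. Joshi et al. (2025) show that iterated linear classifiers are easy to learn from full traces and hard to learn from final answers. Joshi et al. (2026) obtain hardness from traces produced by several different generators. In our setting there is one generator, and any intermediate label is available on request. Partial annotation has also been approached through latent-variable training (Lou and Hamprecht, 2012), self-training (Ning et al., 2019), and moment estimators for log-linear models (Raghunathan et al., 2016). The lower bound applies to all efficient methods of these kinds.

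Section 2 defines the problem and gives a sequential algorithm for partial annotation. Section 3 proves the upper bounds and states the lower bound, and section 4 proves it.

## 2 SEQUENTIAL LEARNING FROM PARTIAL ANNOTATION

An input is $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb Z^d$, and the legal outputs form a known nonempty set $\mathcal C\subseteq\{0,1\}^T$. The learner is given a circuit that decides whether a prefix extends to a legal output. After an extendable prefix $y_{<t}$, output $t$ is *free* if both of its values are extendable, and *forced* otherwise. The *pipeline* $h_w$ fills in the outputs in order. A forced output takes its only possible value, and a free output takes the value $I[w_t\cdot x_t>0]$.

Inputs are drawn independently from an unknown distribution and labeled by $y=h_w(x)$ for an unknown $w$. The per-variable error of a predictor $h$ is $\mathbb E\,d_H(h(x),y)/T$, where $d_H$ is the Hamming distance.

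This is the separable case of Roth et al. (2009), whose step $t$ predicts the last variable of the highest-scoring extendable assignment to the first $t$ variables. If every such step is correct and there are no ties, induction shows that this assignment is $y_{\le t}$, so a free $y_t$ follows the sign of its score. Conversely, suppose all local scores are nonzero integers of magnitude at most $R$. After multiplying $w_t$ by $(R+1)^{T-t}$, each score outweighs all later ones together, so the best assignment is $h_w(x)_{\le t}$ for every $t$. Our hard problems have such scores, and are therefore separable both sequentially and jointly.

A *$k$-label learner* receives inputs and may request up to $k$ labels of each. Its requests may depend on all inputs and all earlier answers, and it may return any circuit as its predictor. Polynomial time means polynomial in $T$, $d$, the bit length of the features, the size of the constraint circuit, $1/\epsilon$ and $1/\beta$. Here $\epsilon$ is the target error and $\beta$ the failure probability.

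Figure 1 adapts SL to randomly revealed labels and an unknown order. It trains each classifier only on the inputs for which its predecessors are all correct. The learner cannot recognize these inputs individually, but it can estimate averages over them. As in the original protocol, searching for the order requires an extendability test for arbitrary partial assignments.

```
P = ∅
repeat T times
    for each t ∉ P do
        G_t = event that the frozen classifiers are correct on P
              and leave t free
        train classifier t by statistical queries conditioned on G_t
        estimate e_t = Pr[G_t holds and classifier t is wrong]
    append to P the t with the least estimate, and freeze its classifier
```

Figure 1: Sequential learning with randomly missing labels

## 3 ANALYSIS

We first establish what can be learned, and then state the limit. Theorems 1 and 2 use standard arguments, and Theorem 3 combines two known algorithms.

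### 3.1 ERROR BOUNDS

We use the bound of Blumer et al. (1989). For a class of VC dimension $V$ and a sample of size $O((V\log(2/\epsilon)+\log(1/\beta))/\epsilon)$, with probability $1-\beta$ every consistent hypothesis has error at most $\epsilon$.

**Theorem 1.** *A computationally unbounded 1-label learner attains per-variable error $\epsilon$ with probability $1-\beta$ from $O((Td\log(2T)\log(2/\epsilon)+\log(1/\beta))/\epsilon)$ examples.*

*Proof.* Request a uniformly random label of each example and return a consistent pipeline. The per-variable error is the classification error of $(x,t)\mapsto h_w(x)_t$. On $n\ge d$ points this function is determined by the signs of the $T$ local classifiers, so it has at most $(en/d)^{Td}$ behaviors. Its class therefore has VC dimension $O(Td\log 2T)$. □

Thus $\tilde O(d/\epsilon)$ examples per sub-problem suffice, as they would if the sub-problems were unrelated. The next bound is for an efficient learner.

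**Theorem 2.** *If the order is known, a sequential $k$-label learner attains $\Pr[h(x)\ne y]\le\epsilon$ with probability $1-\beta$ from $(2Td/\epsilon\beta)^{O(\lceil T/k\rceil)}$ examples, in time polynomial in the sizes of its sample and the constraint circuit.*

*Proof.* Divide the outputs into $J=\lceil T/k\rceil$ consecutive blocks of size at most $k$. Put $\epsilon_J=\epsilon$ and, for a large constant $C$, define backwards
$$n_j=\left\lceil \frac{Ck}{\epsilon_j}\Big(d\log\frac{2k}{\epsilon_j}+\log\frac{2T}{\beta}\Big)\right\rceil,\qquad \epsilon_{j-1}=\frac{\beta}{2Jn_j}.$$
Train block $j$ on $n_j$ fresh examples annotated on that block, with the frozen blocks supplying the earlier labels.

Suppose the frozen blocks err with probability at most $\epsilon_{j-1}$. Except with probability $\beta/2J$, all supplied labels are correct. For each $t$ in the block, linear programming then finds a classifier consistent with the examples on which $t$ is free. Except with probability $\beta/2T$, the event that $t$ is free and misclassified has probability at most $\epsilon_j/2k$. A first mistake can only occur at a free output, so blocks $1,\dots,j$ err with probability at most $\epsilon_{j-1}+\epsilon_j/2\le\epsilon_j$.

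Finally, $a_j=\log(2/\epsilon_j)$ satisfies $a_{j-1}\le a_j+\log a_j+O(\log(2Td/\beta))$. Since $J\le T$, this gives $a_0=O(J\log(2Td/\epsilon\beta))$. □

With a constant fraction of the labels, the learner needs neither to choose them nor to know the order.

**Theorem 3.** *Fix $\mu>0$, and let each label be revealed independently with probability $\mu$. Suppose the order is unknown and the constraint circuit decides extendability of arbitrary partial assignments. Then the algorithm in Figure 1 attains $\Pr[h(x)\neq y]\le\epsilon$ with probability $1-\beta$ in polynomial time.*

*Proof.* We use two results. First, linear classifiers are learnable under every distribution from statistical queries, that is, from estimates of the probabilities of predicates of an example and its label. The running time and inverse tolerance are polynomial (Blum et al., 1998). Second, suppose each bit of a random string of length at most $T$ is revealed independently with fixed probability $\mu$. Then the probability that the string is zero can be estimated within $\alpha$ in time $\mathrm{poly}(T,1/\alpha)$ (Moitra and Saks, 2013). By repetition, all calls below succeed together with probability $1-\beta$.

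Let $\hat y_P$ be the frozen prediction. For a predicate $g$, the probability that $\hat y_P=y_P$ and $g(x,y_t)=1$ is the probability that
$$\big((y_s\oplus\hat y_s)_{s\in P},\ 1-g(x,y_t)\big)$$
is zero. Each bit of this string is computed from $x$ and a different label, so the second result applies. Whether $\hat y_P$ leaves $t$ free depends only on $x$ and can be included in $g$.

Estimate $\Pr[G_t]$ and $e_t$ within $\epsilon/8T$. If the estimate of $\Pr[G_t]$ is at most $\epsilon/2T$, use any classifier. Otherwise conditional queries can be answered by division, and we run the statistical query learner with target error $\epsilon/2T$, stopping it at its time bound.

Let $t$ be the first output outside $P$ in the true order. If $y_P$ leaves $t$ free, so do the labels of its true predecessors. Hence $y_t$ is linearly separable on $G_t$, and $e_t\le5\epsilon/8T$. The selected output therefore has error at most $\epsilon/T$. Summing over the position of the first mistake completes the proof. □

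### 3.2 COMPUTATIONAL LIMIT

The *learning with errors* (LWE) assumption (Regev, 2009) is used in the following form. There are a modulus $5\le q\le\mathrm{poly}(\lambda)$ and an efficiently samplable distribution of integers $e$ with $|e|<q/8$ such that, for a uniform secret $s\in\mathbb Z_q^\lambda$, polynomial-size circuits have negligible advantage in distinguishing samples $(a,\ a\cdot s+e \bmod q)$ with uniform $a$ from uniform pairs. *Subexponential LWE* bounds the advantage of circuits of size $2^{\lambda^{c_0}}$ by $2^{-\lambda^{c_0}}$, for some $c_0>0$.

**Theorem 4.** *The following hold as $T\to\infty$, for problems with a known order, $d\le T$, integer features and weights of magnitude at most $T$, and nonzero local scores.*

*(a) Assume LWE. For every $\delta\in(0,1)$ and $\sigma\ge1$ there are legal sets $\mathcal C_T$, each of which can be listed in time $\mathrm{poly}(T)$, with this property. Every polynomial-time learner that uses at most $T^\sigma$ examples and $T^{1-\delta}$ labels per example has expected per-variable error at least $1/2-o(1)$ on some problem with legal set $\mathcal C_T$.*

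*(b) Assume subexponential LWE. There are constants $c,C>0$ such that, whenever $T/k\ge(\log T)^C$, every $k$-label learner with expected per-variable error at most $0.49$ on all these problems takes time at least $\exp((T/k)^c)$.*

In (a), the exponent in $|\mathcal C_T|$ depends on $\sigma$, but the exponent in the size of the prefix circuit does not. Part (a) therefore excludes every polynomial-time learner with $k=T^{1-\delta}$. It also covers random annotation at rate $T^{-\delta}/2$, which such a learner can simulate. Part (b) and Theorem 2 show that, in the stated range, the logarithm of the running time of sequential learning is optimal up to a polynomial. All local margins are inverse polynomial, so with complete annotation the Perceptron learns each classifier.

## 4 HARDNESS ARGUMENT

Informally, the pipeline has $L$ stages, and each example *starts* at one of them. Earlier stages output zeros. The starting stage applies its classifiers to ciphertexts and decodes a short message, which forces all later outputs. Starts become geometrically rarer toward the beginning of the pipeline. The forced outputs of examples that start before stage $j$ are arranged to cancel the evidence given by the more numerous examples that start at $j$. This cancellation must hold jointly with anything else that $k$ labels reveal, including evidence about where the example started.

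Four ideas are borrowed. Writing lattice decryption with quadratic threshold tests is due to Klivans and Sherstov (2009). Cryptographic gaps in sample complexity go back to Decatur et al. (1999). Amplification from block to block follows the spirit of Beigel's (1994) lower bound for perceptrons. Interpolation at squares appears in Špalek's (2008) dual polynomial for OR.

### 4.1 CLASSIFIERS AND CONSTRAINTS

Encrypt a bit $b$ under key $s$ as $(a,a_0)$, where $a_0=a\cdot s+e+b\lfloor q/2\rfloor \bmod q$. Represent residues by $0,\dots,q-1$, and compute $u=a_0-a\cdot s$ over the integers. Consider the $m=\lambda q+3$ scores
$$q^2-16\big(u-iq-\lfloor q/2\rfloor\big)^2,\qquad -\lambda q-1\le i\le1,$$
numbered $1,\dots,m$. On an encryption of 0 all are negative. On an encryption of 1, one is positive and the others are negative. We call the number of the positive score the *witness* of the ciphertext. Each score is linear in the $O(\lambda^2)$ monomials of degree at most two in $(a,a_0)$, with integer coefficients of magnitude $\mathrm{poly}(\lambda)$.

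The construction has parameters $L\ge2$, a power of two $K\ge4$, and positive integers $B_1,\dots,B_L$ with maximum $B$. Put
$$\gamma=\frac1{64KBL},\qquad \Lambda=\frac{KL^2}{\gamma^2},\qquad \eta=6LK^{-L}.$$
Let $W$ be the least power of two that is at least $2K^2L^2\Lambda km$, so $W=O(kmK^5B^2L^6)$.

Stage $j$ has $B_j$ *groups*, and each group has $W$ *slots* numbered $0,\dots,W-1$. A slot has its own independent key, one ciphertext in the input, and $m$ outputs whose classifiers are the scores above. Write $b_p$ for the bit encrypted in slot $p$. Write $v_p=z$ if exactly the $z$-th output of the slot is 1, and $v_p=0$ if all its outputs are 0. A *tag* specifies $b$ and $v$ for a group, and is of one of three kinds:

- *Empty:* $b=0$ and $v=0$.
- *Signal $(p,z)$:* $b_{p'}=I[p'\ge p]$ and $v_p=z$, with all other values 0.
- *Decoy $(i,f)$:* here $1\le i\le L$, and $f$ is a polynomial of degree less than $2L$ over the field of order $W$, identified with $\{0,\dots,W-1\}$. All bits $b_p$ are 1. For $z\in\{1,\dots,m\}$, set $v_p=z$ if $(z-1)i^2K\Lambda\le f(p)<zi^2K\Lambda$. If there is no such $z$, set $v_p=0$.

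We will have $W\le T$, so a tag fits in $\ell=(2L+2)\lceil\log_2T\rceil$ bits. A public map $\Gamma_j$ sends *seeds* $r^j\in\{0,\dots,K-1\}^{B_j}$ to strings of at least $1+\ell\sum_{i>j}B_i$ bits.

The outputs appear in the following order. First come *tables* $\tau_1,\dots,\tau_L$, where $\tau_j$ is as long as the output of $\Gamma_j$. Their classifiers copy bits of the input, represented by features $\pm1$. Next come the stages. All remaining outputs form the *payload* and have constant score 1.

The tables are unconstrained. If no stage contains a 1, the payload must be zero. Otherwise let $j$ be the first stage containing a 1. Each group of stage $j$ must contain at most one 1. Its slot number modulo $K$, or 0 if there is none, gives one coordinate of a seed $r^j$. The string $\tau_j\oplus\Gamma_j(r^j)$ is read as a tag for each later group, followed by a bit $\pi$, with malformed tags read as empty. The later stages must take the values specified by these tags, and every payload output must equal $\pi$. These constraints involve no key, and extendability of a prefix can be checked in one pass.

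**Lemma 1.** *Suppose each slot encrypts the bit specified by its tag, and all groups before stage $j$ are empty. Suppose each group $g$ of stage $j$ has a signal $(p,z)$, where $p\equiv r^j_g \pmod K$ and $z$ is the witness in slot $p$. Suppose also that, with zero padding,*
$$\tau_j=\Gamma_j(r^j)\oplus(\text{tags after stage } j,\ \pi).\tag{1}$$
*Then the pipeline outputs the tables, the values $v$ of all the tags, and the payload $\pi$.*

*Proof.* All scores in stages before $j$ are negative, so those stages output zeros. In each group of stage $j$, the first positive score is output $z$ of slot $p$, after which the rest of the group is forced to zero. The decoded seed is therefore $r^j$, and (1) forces everything that follows. □

### 4.2 HIDING ONE GROUP

We work with signed measures on assignments of tags. Inequalities and $|\cdot|$ are pointwise, and $\|\cdot\|$ is total absolute mass.

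A *cut* $\omega$ in stage $j$ is either a slot of that stage or its end. A *probe at $\omega$* is a deterministic procedure that sees all tags after stage $j$ and all bits $b$ from $\omega$ onward, and adaptively reads the values of at most $k$ slots. Let $\|\nu\|_\omega$ be the maximum, over probes at $\omega$, of the total absolute mass of the measure that $\nu$ induces on what the probe sees. The same definition applies to measures on a subset of the groups. This is a seminorm bounded by $\|\nu\|$. Fixing the coordinates of a second factor gives
$$\|\nu\otimes\nu'\|_\omega\le\|\nu\|_\omega\,\|\nu'\|.\tag{2}$$

Fix a group, a seed coordinate $r$, and a vector $z\in\{1,\dots,m\}^W$. Let $O$ be the point mass on the empty tag. Let $H$ be uniform on the signals $(p,z_p)$ with $p\equiv r\pmod K$, and let $U_i$ be uniform on the decoys $(i,f)$. Under $U_i$ the slot values are $2L$-wise independent, and each nonzero value has probability $\rho_i/m$, where
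$$\rho_i=i^2K\Lambda m/W\le 1/(2Kk).$$
The count $X=|\{p\equiv r \pmod K: v_p=z_p\}|$ has mean $i^2\Lambda$ under $U_i$. Let $\phi_i=X/(i^2\Lambda)-1$, and let $\bar\phi_i$ be $\phi_i$ clipped to $[-\gamma,\gamma]$.

The Lagrange weights
$$\alpha_i=\prod_{j\le L,\ j\ne i}\frac{j^2}{j^2-i^2}=2(-1)^{i-1}\binom{2L}{L+i}\Big/\binom{2L}{L}$$
satisfy $|\alpha_i|\le2$, and $\sum_i\alpha_ig(\rho_i)=g(0)$ for every polynomial $g$ of degree less than $L$. Define
$$E=-\sum_{i=1}^L\alpha_i\bar\phi_iU_i,\qquad D=\frac1{4BL}\sum_{i=1}^LU_i,\qquad A=H+E.$$
By the choice of $\gamma$ we have $|E|\le D/8K$. Consequently
$$|E|\le\frac{D+E}{4K},\qquad 0\le D+E\le2D,\qquad\|D\|=\frac1{4B}.\tag{3}$$
Although $E$ has little mass, it cancels the signal for every probe.

**Lemma 2.** *(i) If the whole group precedes $\omega$, then $\|A-O\|_\omega\le\eta$. (ii) If $\omega$ is a slot of the group, changing $z_\omega$ changes $A$ by at most $2\eta$ in $\|\cdot\|_\omega$.*

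*Proof.* The probe depends on this group only through $(b,v)$. Let $O'$ and $H'$ be the measures obtained from $O$ and $H$ by setting all bits $b$ to 1. We first prove
$$\|E-(O'-H')\|_\omega\le\eta.\tag{4}$$
On these measures $b$ is constant, so a probe is a decision tree of depth at most $k$. We may assume it never repeats a query.

Run such a tree on $L$-wise independent values, where each nonzero value has probability $\rho/m$ and $\rho\le1/(2Kk)$. At most $(km)^a/a!$ leaves have exactly $a$ nonzero answers. If a leaf has $a<L$ nonzero answers and $a'$ zero answers, truncated inclusion–exclusion approximates its probability by
$$(\rho/m)^a\sum_{j<L-a}\binom{a'}j(-\rho)^j,$$
with error at most $(\rho/m)^a(k\rho)^{L-a}/(L-a)!$. Approximate the other leaves by zero. Their total probability is at most $(k\rho)^L/L!$, by a union bound over the paths ending at the $L$-th nonzero answer.

The distribution of the leaf is thus within $(2k\rho)^L/L!\le K^{-L}$, in total absolute mass, of a polynomial in $\rho$ of degree less than $L$. This polynomial depends only on the tree and is exact at $\rho=0$. Hence
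$$\Big\|\sum_i\alpha_iU_i-O'\Big\|_\omega\le2LK^{-L}.$$

Next, $(1+\phi_i)U_i$ is the average over $p\equiv r \pmod K$ of $U_i$ conditioned on $v_p=z_p$. Under this conditioning, the other values keep their marginals and remain $L$-wise independent. The same argument gives
$$\Big\|\sum_i\alpha_i(1+\phi_i)U_i-H'\Big\|_\omega\le2LK^{-L}.$$

It remains to account for clipping. Expand the $2L$-th central moment of $X$, grouping terms according to which indices coincide. Only partitions without singletons contribute. There are at most $L^{2L}$ of these, each with at most $L$ blocks, and each contributes at most $(\mathbb EX)^L$. Therefore
$$\mathbb E_{U_i}|\phi_i-\bar\phi_i|\le\mathbb E_{U_i}(\phi_i/\gamma)^{2L}\le\Big(\frac{L^2}{\gamma^2\Lambda}\Big)^L=K^{-L}.$$
Clipping adds at most $2LK^{-L}$, which proves (4).

By (4), $A$ is within $\eta$ of $O'+(H-H')$. In case (i) the probe sees no bit $b$ of the group, so it cannot distinguish $H$ from $H'$ or $O'$ from $O$. In case (ii), a signal with $p\le\omega$ already has $b=1$ from $\omega$ onward, so its contribution to $H-H'$ is invisible to the probe. The contributions with $p>\omega$ do not involve $z_\omega$. □

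### 4.3 HIDING THE CASCADE

Now fix all seeds $r=(r^1,\dots,r^L)$ and a value $z_\omega$ for every slot. With products taken over the groups of stage $j$, let
$$O_j=\bigotimes O,\quad H_j=\bigotimes H,\quad A_j=\bigotimes A,\quad Q_j=\bigotimes(A+D),\quad F_j=A_j-H_j.$$
Subscripts such as $<j$ and $>j$ denote products over stages.

Expand $F_j$ according to the nonempty set of groups that contribute $E$, and $Q_j$ according to the set that contribute $D+E$. Comparing terms by (3) gives
$$|F_j|\le \frac{Q_j}{4K},\qquad \|Q_j\|\le\Big(1+\frac1{2B}\Big)^B<2.\tag{5}$$
The bound of 2 holds likewise for any product of at most $B$ factors of the forms $O$, $A$ and $A+D$. Define
$$R_L=1,\qquad R_j=K^{j-L}Q_{>j}+F_{j+1}\otimes R_{j+1}\quad(0\le j<L),$$
$$M=\sum_{j=1}^LO_{<j}\otimes H_j\otimes R_j.$$
Term $j$ of $M$ describes the examples that start at stage $j$.

**Lemma 3.** *We have $\frac12K^{j-L}Q_{>j}\le R_j\le\frac32K^{j-L}Q_{>j}$. The measure $M$ is nonnegative and has mass at least 1. Its normalization $\bar M_{z,r}$ can be sampled in expected polynomial time.*

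*Proof.* If the upper bound holds for $j+1$, then (5) gives $|F_{j+1}\otimes R_{j+1}|\le\frac38K^{j-L}Q_{>j}$. The first claim follows by downward induction. Thus $M\ge0$, and its last term has mass 1.

Let $M'$ be obtained by replacing $R_j$ with $K^{j-L}$ times the product of $H+2D$ over all later groups. Then $M\le\frac32M'$ and $\|M'\|\le2$. The measure $M'$ is an explicit mixture of products, and the point masses of $M$ and $M'$ are computable from their definitions. Rejection sampling from $M'$ accepts with probability at least $1/3$. □

**Lemma 4.** *Let $\omega$ be a cut in stage $j$. If $\omega$ is a slot, change $z_\omega$ arbitrarily. If it is the end of the stage, change $r^j$ arbitrarily. Then $\bar M_{z,r}$ changes in $\|\cdot\|_\omega$ by at most*
$$\Delta=O\big(B\eta+(2/K)^L\big).$$

*Proof.* Put $N_0=1$ and $N_i=O_{<i}\otimes H_i+N_{i-1}\otimes F_i$. The recursion for $R_i$ gives
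$$N_i\otimes R_i+O_{\le i}\otimes H_{i+1}\otimes R_{i+1}=K^{i-L}N_i\otimes Q_{>i}+N_{i+1}\otimes R_{i+1}.$$
Applying this for $i=0,\dots,j-1$ yields
$$M+R_0=\sum_{i=0}^{j-1}K^{i-L}N_i\otimes Q_{>i}\;+\;N_j\otimes R_j\;+\;\sum_{i>j}O_{<i}\otimes H_i\otimes R_i.\tag{6}$$
We also have the identity
$$N_i=O_{<i}\otimes A_i+(N_{i-1}-O_{<i})\otimes F_i.\tag{7}$$

By (5), $\|F_i\|\le1/8$, and hence $\|N_i\|\le2$. For $i<j$, replacing one group at a time and using Lemma 2(i) and (2) gives $\|A_i-O_i\|_\omega\le2B\eta$. Induction on (7) then shows $\|N_i-O_{\le i}\|_\omega\le3B\eta$ for $i<j$, and so
$$\|N_j-O_{<j}\otimes A_j\|_\omega\le B\eta.\tag{8}$$

Now make the stated change. By Lemma 2, each factor $A$ in stage $j$ changes by at most $2\eta$, while $D$ is unchanged. Thus $A_j$ and $Q_j$ change by at most $4B\eta$. The three parts of (6) behave as follows:

- The first depends on the changed parameters only through $Q_j$. It changes by at most $8B\eta\sum_{i<j}(2/K)^{L-i}\le8B\eta$.
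- The second changes by at most $9B\eta$, by (8), because $R_j$ is unchanged and $\|R_j\|\le3/2$.
- The third is unchanged.

Since $\|R_0\|\le\frac32(2/K)^L$, the measure $M$ changes by at most $17B\eta+3(2/K)^L$. Its mass is at least 1 and changes by no more than this amount, so normalization at most doubles the bound. □

### 4.4 REDUCTION

*Proof of Theorem 4.* Choose all keys at random, and generate each example as follows.

1. For each slot $\omega$, draw an encryption of 0 and an encryption of 1. Let $z_\omega$ be the witness of the latter.
2. Draw uniform seeds $r^1,\dots,r^L$ and a uniform bit $\pi$.
3. Draw the tags from $\bar M_{z,r}$.
4. In each slot, put the encryption of $b_\omega$ from step 1. Set every table by (1).

By Lemma 1, the pipeline's labels are the tables, the values $v$, and $\pi$. We answer all label requests directly from these quantities.

Give the learner $n$ examples, and evaluate its predictor at a random payload position of one further example. Say it *succeeds* if it predicts that example's $\pi$. We modify this experiment for $j=1,\dots,L$ in turn, treating first the slots of stage $j$ in order and then its table. Each modification applies to all $n+1$ examples and is retained afterward.

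*Slot $\omega$.* At this point, all earlier ciphertexts and the tables $\tau_1,\dots,\tau_{j-1}$ have been replaced by independent uniform values. First set $z_\omega=1$ in step 3, one example at a time. To bound the effect, fix all randomness except the tags of that example. The experiment uses these tags only through:

- the bits $b$ from $\omega$ onward, which select ciphertexts;
- the tags after stage $j$, which enter $\tau_j,\dots,\tau_L$;
- at most $k$ adaptively requested values.

The experiment is therefore a probe at $\omega$. By Lemma 4, modifying all the examples changes the success probability by at most $(n+1)\Delta$.

The key of slot $\omega$ is now used only to produce a fresh encryption of $b_\omega$ in each example. Replace those ciphertexts by uniform pairs. The resulting change in success probability is the advantage of an LWE distinguisher, which chooses the other keys itself and adds $b_\omega\lfloor q/2\rfloor$ to its samples.

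*Table $j$.* Once all slots of stage $j$ have been treated, use $r^j=0$ in step 3, while keeping the uniform $r^j$ in (1). The experiment is a probe at the end of stage $j$, so this costs at most $(n+1)\Delta$. The uniform seed now occurs only in $\Gamma_j(r^j)$. Replace $\tau_j$ by a uniform string. This costs nothing if $\Gamma_j$ is the identity on bits, and otherwise costs at most $n+1$ times the advantage of a distinguisher for $\Gamma_j$.

In the final experiment the test input is independent of its $\pi$, so the success probability is $1/2$. Each distinguisher has size polynomial in $T$ and the learner's running time, after the samplers are truncated with negligible error. If $\xi$ bounds their advantages, including that error, the original success probability is at most
$$\tfrac12+O\big(T(n+1)(\Delta+\xi)\big).\tag{9}$$
It remains to choose parameters that make (9) equal to $1/2+o(1)$ and leave all but $o(T)$ outputs in the payload. Averaging over the keys then gives a problem with expected per-variable error at least $1/2-o(1)$. Below, $C_1$ is a sufficiently large constant depending only on the polynomial bound on $q$. In particular, it makes $d$, the features and the weights at most $T$.

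*(a)* Let $k=\lfloor T^{1-\delta}\rfloor$, and let $K=\lambda$ be the largest power of two not exceeding $T^{\delta/C_1}$. Take a constant $L>(\sigma+2)C_1/\delta$. Let each $\Gamma_j$ be the identity on bits, with
$$B_j=\left\lceil\Big(1+\ell\sum_{i>j}B_i\Big)\Big/\log_2K\right\rceil.$$
Since $L$ and $\ell/\log_2K$ are bounded, $B=O(1)$. The number of outputs outside the payload is $O(km^2\lambda^5)=o(T)$. Moreover $\Delta=O(\lambda^{-L})=O(T^{-\sigma-2})$ and $\xi$ is negligible, so (9) is $1/2+o(1)$.

A legal output is determined by $O(\log T)$ table bits, the starting stage, and at most $B$ positions in that stage. The legal set can therefore be listed in polynomial time.

*(b)* Let $\lambda=\lfloor(T/k)^{1/C_1}\rfloor$, $K=4$, and $L=B_j=\lambda$. The LWE sampler is a one-way function, because a long enough list of uniform pairs almost never has a preimage. The polynomial reduction of Håstad et al. (1999), followed by the usual extension of the output length, turns it into a pseudorandom generator. Use this generator for $\Gamma_j$, with a seed of $2\lambda$ bits.

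For large $C$ we have $\log T\le\lambda$, so the tables have length $\mathrm{poly}(\lambda)$. There is then a constant $c_1\in(0,1)$ such that distinguishers of size $2^{\lambda^{c_1}}$ satisfy $\xi\le2^{-\lambda^{c_1}}$. The number of outputs outside the payload is $O(km^2\lambda^{10})=o(T)$, and $\Delta=O(2^{-\lambda})$.

Take $C$ large enough that $T\le2^{\lambda^{c_1/2}}$. Then (9) is $1/2+o(1)$ for every learner running in time $2^{\lambda^{c_1/2}}$. This exceeds $\exp((T/k)^c)$ for any $c<c_1/2C_1$ and large $T$. □

## 5 CONCLUSIONS

For a separable pipeline, the cost of cascading errors during training is computational. One label per example carries enough information, and sequential learning is efficient with any constant fraction of the labels. Under LWE, no efficient method can make do with $T^{1-\delta}$ of them. In the worst case, replacing sequential training by joint training therefore does not remove the need for jointly annotated data.

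The lower bound concerns specially constructed distributions and constraints, and in part (b) only sequential decoding is claimed to be tractable. Two quantitative questions remain open. One is the exact location of the threshold between $T/\mathrm{polylog}\,T$ and $\Omega(T)$ labels. The other is the exact power of $T/k$ in the exponent of the running time.
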